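\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\accstdby}{\textsf{Acc/Stdby}}
\newcommand{\pr}{\textsc{pr}}

\title{Serving Requests of Unknown Duration\\ without Standby or Rerouting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Requests for routing and processing arrive online and leave without notice. An accepted request may never be preempted or rerouted. Even, Medina and Patt-Shamir showed that an inverse-logarithmic fraction of the optimal throughput can be maintained if requests may wait on standby. We ask how much extra capacity is needed so that no request has to wait.

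Suppose that the network has $m$ capacitated resources, that at most $N$ requests are active at a time, and that each permitted realization of a request fits in the empty network. We give a deterministic algorithm that serves every request on arrival. Whenever the active requests can be served fractionally within the capacities, it exceeds the capacities by a factor of only $O(\sqrt N\log(mN))$. The result covers directed networks, service chains and unrelated machines. For circuits in a directed network with $m$ links of equal capacity, on inputs that fit at all times, the factor is $O(\sqrt m\log m)$, and $\Omega(\sqrt m)$ is necessary.

We also prove a matching lower bound, for requests that list several alternative paths and for $\log^4 m\le N\le m^{c}$, where $c>0$ is a constant. It applies to randomized algorithms and determines the trade-off between capacity and waiting. If capacities are multiplied by $C=\Omega(\log m)$, then the optimal worst-case length of the standby queue, on inputs that fit, is $\Theta(N\log m/C)$ until $C$ reaches $\Theta(\sqrt N\log m)$. There it drops from $\Theta(\sqrt N)$ to zero.
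\end{abstract}

\section{Introduction}

A user of a network would like to be served at once, to keep the same route throughout, and to leave at will. Competitive routing algorithms for general networks give up one of the three. They ask for the duration in advance~\cite{AAP}, or they reroute running connections~\cite{AAPW}, or they make requests wait. The last option is the \accstdby\ service model, which Even, Medina and Patt-Shamir~\cite{EMP} introduced for path computation and function placement in software-defined networks.

The remaining option is to keep all three promises and pay in capacity. The price has been known since the 1990s when a request needs just one machine out of a given subset of $m$ equal machines: it is a factor of $\Theta(\sqrt m)$~\cite{ABK,AKPPW}. A routing request, however, occupies many resources at once, possibly to different degrees. For general requests of this kind we know of no earlier bound better than the trivial one, which is the smaller of the number $m$ of resources and the number $N$ of simultaneously active requests.

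\paragraph{Our Contributions.}
We determine the price for general requests. The \emph{congestion} of an allocation is the factor by which it exceeds the capacities. An input is \emph{feasible} if, at every time, the active requests can be served fractionally within the capacities. We assume throughout that each permitted realization of a request fits in the empty network.

Our main result is a deterministic algorithm that never delays, preempts or reroutes a request, and has congestion
\[
O\bigl(\sqrt N\log(mN)\bigr)
\]
on feasible inputs (Theorem~\ref{thm:main}). For circuits with arbitrary demands in a directed network with $m$ links of equal capacity, its congestion on feasible inputs is $O(\sqrt m\log m)$, whatever the number of requests. This is optimal up to the logarithm (Corollary~\ref{cor:uniform} and Proposition~\ref{prop:plain}).

Under overload some requests must wait. We show that, given a bound $B$ on the optimal benefit per step, with benefits at least $1$, congestion $O(\sqrt B\log(mB))$ suffices to collect the \emph{entire} optimal benefit in every step (Theorem~\ref{thm:overload}).

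Finally, we prove a lower bound for randomized algorithms that are allowed to use standby (Theorem~\ref{thm:lower}). It uses requests with several alternative paths, which are expressible in the model of~\cite{EMP}, and it applies when $\log^4m\le N\le m^{c}$. In this range our main bound is tight, including the logarithmic factor. Moreover, below the threshold $\Theta(\sqrt N\log m)$, congestion $C=\Omega(\log m)$ forces $\Omega(N\log m/C)$ requests to wait on some feasible input. Threshold pricing in the style of~\cite{EMP} attains this queue length. So that method is optimal up to the threshold, and at the threshold our algorithm removes the queue altogether (Corollary~\ref{cor:tradeoff}).

The algorithm rests on one rule. Each served request keeps a deposit on the resources that it uses, and the deposits add up to prices. A newcomer that cannot afford the prices disregards the most recent deposits, as few as possible, until it can.

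\subsection{Previous Work}

\emph{Online Routing Algorithms.}
Exponential prices give logarithmic competitive ratios for the congestion of permanent circuits~\cite{AAFPW} and for throughput with known durations~\cite{AAP}. For unknown durations, Awerbuch, Azar, Plotkin and Waarts~\cite{AAPW} obtain logarithmic congestion with logarithmically many reroutings per request; see also~\cite{EM}, and~\cite{KLS} for later work on reassignments. The analysis in~\cite{EMP} observes that a request which passed a price test would still pass it after earlier requests have left. We use this observation in Lemma~\ref{lem:load}.

\emph{Load Balancing of Temporary Tasks.}
Azar, Broder and Karlin~\cite{ABK} proved the $\Omega(\sqrt m)$ bound for restricted assignment. Azar, Kalyanasundaram, Plotkin, Pruhs and Waarts~\cite{AKPPW} matched it with the Robin Hood algorithm: a task whose machines are all heavily loaded goes to the one that became heavily loaded last. Our rule extends this use of seniority from machines to price vectors. For unrelated machines, Armon, Azar, Epstein and Regev~\cite{AAER} proved a lower bound of $\Omega(m/\log m)$. Our lower bound builds on their method of cyclic load transfer, and on the nested sets used against permanent requests in~\cite{ANR,AAFPW}.

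\emph{Oblivious Routing.}
An oblivious routing scheme is unaffected by durations, so it yields a fractional or randomized algorithm for our problem. The ratio is logarithmic for plain circuits in undirected networks~\cite{Racke}. For $k$ source--sink pairs in a directed network with $n$ nodes, the ratio $O(\sqrt k\,n^{1/4}\log n)$ is obtained in~\cite{HKLR}. Here $k$ counts all pairs that may ever be requested. Our bounds do not depend on the number of possible requests, which is exponential in the model of~\cite{EMP}.

\subsection{Why Count the Active Requests}

In terms of $m$ alone there is little to gain. Giving each request its realization of least total load has congestion at most $m$ on feasible inputs, and by~\cite{AAER} this is nearly optimal. This leaves unexplained why some models have ratio $\sqrt m$ and others have ratio about $m$.

The number of active requests explains both. If $m$ equal machines are filled with unit tasks, then $N\le m$. If capacities differ, then many more requests fit, and our upper bound shows that any construction forcing congestion $m/\log m$ must keep $m^{2-o(1)}$ of them active at once.

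\section{Request Model and Service Model}\label{sec:model}

\subsection{The Network and the Requests}

The network is a fixed directed or undirected graph. Its capacitated links and nodes are called \emph{resources}, and there are $m\ge2$ of them. A request $j$ has a benefit $b_j>0$ and a finite nonempty set of valid realizations. We identify a realization with its \emph{load vector} $a\in\mathbb R_{\ge0}^m$, where $a(e)$ is the fraction of the capacity of $e$ that it consumes. Let $A_j$ be the set of load vectors of $j$. We assume that
\begin{equation}\label{eq:fit}
a(e)\le\min\{1,b_j\}\qquad\text{for every request $j$, every $a\in A_j$ and every resource $e$.}
\end{equation}
If benefits are at least $1$, this says only that each realization fits in the empty network, which is weaker than the small-demand assumption of~\cite{EMP}. When all requests are to be served, benefits are merely weights that we may choose; $b_j=1$ is the default. We write $b(X)=\sum_{j\in X}b_j$. Logarithms are to base $2$.

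\paragraph{Examples.}
\emph{Circuits.} A request has a source, a different sink, and a demand $d_j$. A realization is a simple path, and it puts load $d_j/c_e$ on each of its links $e$, where $c_e$ is the capacity.

\emph{Service Chains.} In~\cite{EMP} a request is given by a processing and routing graph, or \emph{\pr-graph}. Each of its vertices has a demand and a set of permitted network nodes. Each of its edges has a demand and a set of permitted links. A realization selects a source--sink path of the \pr-graph, and maps its vertices to permitted nodes and its edges to paths of permitted links.

\emph{Unrelated Machines.} Each vector in $A_j$ has one nonzero coordinate.

\subsection{The Service Model}

\paragraph{Input.}
The input is a sequence of arrivals and departures, one per time step. A request is \emph{active} from its arrival to its departure. Nothing is known about a departure before it happens.

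\paragraph{Output.}
After each event the algorithm may accept active requests, giving each a single realization. An accepted request is \emph{served} by this realization until it departs. The other active requests are on \emph{standby}. An algorithm is \emph{immediate} if it accepts every request on arrival.

\paragraph{Performance Measure.}
The congestion at time $t$ is the largest coordinate of the sum of the load vectors in use. A \emph{fractional allocation} gives each active request $j$ an extent $z_j\in[0,1]$ and a vector $\bar a_j$ in the convex hull of $A_j$. Its benefit is $\sum_jz_jb_j$ and its congestion is $\|\sum_jz_j\bar a_j\|_\infty$. We use two benchmarks, both recomputed at each time $t$:
\begin{itemize}
\item $\lambda_t$ is the least congestion of a fractional allocation with all $z_j=1$;
\item $\opt_t$ is the largest benefit of a fractional allocation with congestion at most $1$.
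\end{itemize}
The input is \emph{feasible} if $\lambda_t\le1$ for all $t$.

\section{Computation of Cheap Realizations}\label{sec:cheap}

Fix a parameter $h\ge1$. A \emph{price vector} is a vector $x\in\mathbb R^m_{\ge0}$.

\begin{definition}
A request $j$ is \emph{cheap} for $x$ if $\ip xa\le hb_j$ for some $a\in A_j$. Otherwise it is \emph{expensive} for $x$.
\end{definition}

A request that is expensive for $x$ is expensive for every $x'\ge x$. The algorithm accesses $A_j$ only through an oracle that minimizes $\ip xa$ over $a\in A_j$. For circuits this is a shortest-path computation. For acyclic \pr-graphs it is a shortest-path computation in the product network of~\cite{EMP}.

The following standard consequence of weak duality is our only use of the benchmarks.

\begin{lemma}\label{lem:dual}
Let $X$ be a set of active requests that are expensive for $x$. Every fractional allocation with congestion at most $\lambda$ satisfies $\sum_{j\in X}z_jb_j\le\lambda\|x\|_1/h$.
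\end{lemma}
\begin{proof}
For $j\in X$ we have $\ip x{\bar a_j}\ge hb_j$, because $\bar a_j$ is a convex combination of vectors in $A_j$. Hence $h\sum_{j\in X}z_jb_j\le\ip x{\sum_jz_j\bar a_j}\le\lambda\|x\|_1$.
\end{proof}

\section{The Algorithm}\label{sec:alg}

Section~\ref{sec:operation} describes the algorithm and Section~\ref{sec:analysis} analyzes it.

\paragraph{Terminology.}
Let $A$ be the list of served requests, in the order of their acceptance. Each $i\in A$ holds a load vector $a_i$ and a \emph{deposit} $p_i\in\mathbb R_{\ge0}^m$. Both are fixed at acceptance. Let $p_0$ be the vector with all coordinates equal to $1/m$. The \emph{current price vector} is $p_0+\sum_{i\in A}p_i$. The \emph{snapshot} $y_i$ of a request $i$ is the current price vector just after $i$ is accepted. Snapshots are used only in the analysis.

\subsection{Algorithm Operation}\label{sec:operation}

\begin{algorithm}[ht]
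\caption{Pricing by seniority, with parameter $h\ge1$.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Accept}{$j$}
\State Let $A=(i_1,\dots,i_s)$, and let $x^k=p_0+p_{i_1}+\dots+p_{i_k}$ for $0\le k\le s$.
\State Let $k$ be the largest index such that $j$ is cheap for $x^k$.
\State Serve $j$ by a vector $a_j\in A_j$ with $\ip{x^k}{a_j}\le hb_j$.
\State Set $p_j(e)\gets a_j(e)\,x^k(e)/h$ for every resource $e$.
\State Append $j$ to $A$.
\EndProcedure
\Statex
\Procedure{Depart}{$j$}
\State If $j\in A$, remove $j$ from $A$ and discard its deposit.
\EndProcedure
\end{algorithmic}
\end{algorithm}

Pseudo-code appears as Algorithm~\ref{alg:main}. The index $k$ exists, since $\ip{p_0}a\le b_j$ by~\eqref{eq:fit}. It can be found by binary search. We say that $j$ \emph{skips} the requests $i_{k+1},\dots,i_s$. By construction,
\begin{equation}\label{eq:mass}
\|p_j\|_1\le b_j .
\end{equation}

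The immediate algorithm calls \textsc{Accept} on every arrival. We also consider two variants that use standby. After each event, they accept \emph{admissible} waiting requests one at a time, in any order, until none is left.
\begin{itemize}
\item In the \emph{threshold} variant, a request is admissible if it is cheap for the current price vector. No request is ever skipped.
\item The \emph{guarded} variant has an additional parameter $B$. Call the state \emph{saturated} if, for some $i\in A$, the requests in $A$ that skipped $i$ have total benefit at least $2h$. A request is admissible if $b(A)<B$ and, in addition, the request is cheap for the current price vector or the state is not saturated.
\end{itemize}

\subsection{Analysis}\label{sec:analysis}

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:fit}, and suppose that the total benefit of the active requests never exceeds $B\ge1$. With $h=\sqrt{B+1}$, the congestion of the immediate algorithm at every time $t$ is at most
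\[
3\sqrt{B+1}\,\bigl(1+\log(m(B+1))\bigr)\cdot\max\{1,\lambda_t\}.
\]
In particular, taking $b_j=1$, the congestion is $O(\sqrt N\log(mN))$ on feasible inputs with at most $N$ active requests.
\end{theorem}

The bound involves only the present optimum $\lambda_t$, so it holds even after a period of overload. The next theorem bounds the congestion during overload as well.

\begin{theorem}\label{thm:overload}
Assume~\eqref{eq:fit}, and suppose that $\opt_t\le B$ for all $t$, where $B\ge1$. With $h=\sqrt{2B+1}$, the guarded variant has congestion $O(\sqrt B\log(mB))$, and it satisfies $b(A)\ge\opt_t$ at every time $t$.
\end{theorem}

Both theorems follow from two facts about skipping, which we prove first.

\subsubsection{The Load Caused by Skipping}

The requests that skip $i$ may arrive at different times and see different prices. Nevertheless, a single price vector shows that all of them are expensive.

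\begin{lemma}\label{lem:snapshot}
If $j$ skips $i$, then $j$ is expensive for the snapshot $y_i$.
\end{lemma}
\begin{proof}
In the call \textsc{Accept}$(j)$ we have $i=i_l$ for some $l>k$, so $j$ is expensive for $x^l$. The requests $i_1,\dots,i_l$ were accepted no later than $i$ and have not yet departed. Hence they were all served just after $i$ was accepted, and $x^l\le y_i$.
\end{proof}

Next we show that, for each resource, only logarithmically many of the skipped requests matter.

\begin{lemma}\label{lem:load}
Fix a time and a resource $e$. Suppose that $1+b(A)\le M$. Suppose also that, for each $i\in A$, the requests in $A$ that skipped $i$ put total load at most $\sigma$ on $e$. Then the load of $e$ is at most
\[
(h+1+\sigma)\bigl(1+\log(mM)\bigr).
\]
\end{lemma}
\begin{proof}
Let $A=(j_1,\dots,j_s)$, and put $r_l=1/m+p_{j_1}(e)+\dots+p_{j_l}(e)$ for $0\le l\le s$. By~\eqref{eq:mass}, $r_s\le M$.

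We cut the list into groups. Let $l_0=0$. While $l_u<s$, let $l_{u+1}$ be the first index $l$ with $r_l\ge2r_{l_u}$, or $s$ if there is no such index. Group $u$ consists of the requests $j_l$ with $l_u<l\le l_{u+1}$. If group $u$ exists, then $2^u/m\le r_{l_u}\le M$. So there are at most $1+\log(mM)$ groups.

Consider group $u$. Its last request puts load at most $1$ on $e$. Its requests that skipped $j_{l_u}$ put load at most $\sigma$ on $e$; for $u=0$ there are no such requests. Let $J$ be the rest of the group, and let $j\in J$. When $j$ was accepted, the requests $j_1,\dots,j_{l_u}$ were all being served, and they all belonged to the prefix that $j$ used. Therefore $p_j(e)\ge a_j(e)\,r_{l_u}/h$. Since $J$ excludes the last request of the group,
\[
\frac{r_{l_u}}h\sum_{j\in J}a_j(e)\;\le\;\sum_{j\in J}p_j(e)\;\le\; r_{l_{u+1}-1}-r_{l_u}\;<\;r_{l_u}.
\]
Thus $J$ puts load less than $h$ on $e$, and the group puts load at most $h+1+\sigma$ on $e$.
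\end{proof}

\subsubsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:overload}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M=B+1=h^2$. By~\eqref{eq:mass}, every snapshot satisfies $\|y_i\|_1\le M$. Fix a time $t$ and $i\in A$, and let $X$ be the set of requests in $A$ that skipped $i$. Lemmas~\ref{lem:snapshot} and~\ref{lem:dual} give $b(X)\le\lambda_tM/h=\lambda_th$. By~\eqref{eq:fit}, the set $X$ puts load at most $\lambda_th$ on each resource. Now apply Lemma~\ref{lem:load} with $\sigma=\lambda_th$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:overload}]
Each request fits alone, so $b_j\le B$. Requests are accepted only while $b(A)<B$, so $b(A)\le2B$ at all times. Hence the current price vector and all snapshots have $\ell_1$-norm at most $M=2B+1=h^2$.

We first bound the congestion. Fix $i\in A$, and let $X$ be the set of requests in $A$ that skipped $i$. If $X\ne\emptyset$, let $j$ be its last accepted member. Since $j$ skipped a request, it was expensive for the price vector that was current at the time. So the state was not saturated when $j$ was accepted. Both $i$ and $X\setminus\{j\}$ were being served then, and therefore $b(X\setminus\{j\})<2h$. By~\eqref{eq:fit}, Lemma~\ref{lem:load} applies with $\sigma=2h+1$, and the congestion is at most $(3h+2)(1+\log(mM))$.

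Now consider the benefit after the algorithm has responded at time $t$. If $b(A)\ge B$, or if no request is waiting, then $b(A)\ge\opt_t$. Otherwise the state is saturated, and every waiting request is expensive for the current price vector. Choose $i\in A$ such that the set $X\subseteq A$ of requests that skipped $i$ has $b(X)\ge2h$. By Lemma~\ref{lem:dual}, an optimal fractional allocation gains at most $M/h=h$ from the waiting requests. By Lemmas~\ref{lem:snapshot} and~\ref{lem:dual}, it gains at most $h$ from $X$. Consequently
\[
\opt_t\le h+h+b(A\setminus X)\le b(A).\qedhere
\]
\end{proof}

To keep the numbers short, one may round each coordinate of $p_j$ up to a multiple of $b_j/m$. This at most doubles the bound~\eqref{eq:mass}, and the proofs go through with $M=h^2$ doubled.

\subsubsection{Equal Capacities, and Smaller Congestion}

\begin{corollary}\label{cor:uniform}
Consider circuits in a directed or undirected network with $m$ links of capacity $1$, with arbitrary demands in $(0,1]$. There is a deterministic immediate algorithm with congestion $O(\sqrt m\log m)$ on every feasible input.
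\end{corollary}
\begin{proof}
Take $b_j=d_j$, so that~\eqref{eq:fit} holds. Every circuit uses at least one link, so feasibility bounds the total active demand by $m$. Apply Theorem~\ref{thm:main} with $B=m$.
\end{proof}

The usual doubling of a guess for the optimum~\cite{AAFPW} turns this into a competitive ratio of $O(\sqrt m\log m)$ for the peak congestion.

The threshold variant is essentially the algorithm of~\cite{EMP} with enlarged capacities. We record its guarantee for comparison with the lower bound.

\begin{proposition}\label{prop:threshold}
Take $b_j=1$, let $L=1+\log(m(N+1))$, and let $C\ge2L$. On feasible inputs with at most $N$ active requests, the threshold variant with $h=C/L-1$ has congestion at most $C$ and keeps at most $2(N+1)L/C$ requests on standby.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:load} with $\sigma=0$. The waiting requests are expensive for the current price vector, so by Lemma~\ref{lem:dual} there are at most $(N+1)/h$ of them. Finally, $h\ge C/(2L)$.
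\end{proof}

\section{Lower Bounds}\label{sec:lower}

Our lower bounds use unit demands and unit benefits, and they apply to randomized algorithms. The adversary consults only the probabilities of the algorithm's decisions, never their outcomes, so it constructs a fixed input. We begin with a short argument for circuits. The network is a variant of one used against oblivious routing in~\cite{EMPS}.

\begin{proposition}\label{prop:plain}
For every integer $q\ge1$ there is an acyclic directed network with $4q$ nodes and $m=3q^2+q$ links of capacity $1$ in which every immediate algorithm has expected congestion at least $q/2$ on some feasible input of circuits.
\end{proposition}
\begin{proof}
The nodes are $s_i,t_i,u_i,v_i$ for $1\le i\le q$. For all $i,j$ there are links $s_it_j$, $s_iu_j$ and $v_it_j$. There are also $q$ \emph{trunk} links $u_iv_i$.

Process the $q^2$ pairs $(i,j)$ in turn. For each pair, issue $q$ circuits from $s_i$ to $t_j$. If the expected load of the link $s_it_j$ is at least $q/2$, stop. Otherwise some circuit uses a trunk link with probability at least $1/2$. Keep this circuit and let the other $q-1$ depart. The input is feasible, since a kept circuit can use its direct link and the others can use distinct trunk links. At the end, the trunk links have total expected load at least $q^2/2$.
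\end{proof}

The main lower bound allows standby and captures the logarithmic factor.

\begin{theorem}\label{thm:lower}
Let $\delta=2^{-8}$. Suppose that $\log N\le\ell\le N^{1/4}$ and $\ell\le C\le\delta\sqrt N\,\ell$. There is a network with $2^{O(\ell)}$ resources such that, for every randomized algorithm, some feasible input of \pr-graph requests with at most $N$ active requests reaches a time at which
\begin{enumerate}
\item[(a)] some link has expected load greater than $C$, or
\item[(b)] the expected number of requests on standby is at least $\delta N\ell/(2C)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:tradeoff}
There are constants $c,c_1,c_2>0$ such that the following holds when $\log^4m\le N\le m^c$. Consider algorithms with congestion at most $C$ on all feasible inputs that satisfy~\eqref{eq:fit} and have $m$ resources and at most $N$ active requests. The optimal worst-case length of the standby queue is
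\[
\Theta(N\log m/C)\quad\text{if }\ c_2\log m\le C\le c_1\sqrt N\log m,
\qquad\text{and}\qquad
0\quad\text{if }\ C\ge c_2\sqrt N\log m .
\]
\end{corollary}
\begin{proof}
The upper bounds are Proposition~\ref{prop:threshold} and Theorem~\ref{thm:main}. For the lower bound, let $\kappa\ge1$ be a constant such that the network of Theorem~\ref{thm:lower} has at most $2^{\kappa\ell}$ resources. Take $\ell=(\log m)/\kappa$, $c=1/\kappa$ and $c_1=\delta/\kappa$, and pad the network with unused resources.
\end{proof}

The rest of this section proves Theorem~\ref{thm:lower}. The adversary runs several processes, called ladders, and each of them tries to overload a link. Every request offers one path in each ladder. If the algorithm chooses one ladder, the offline solution chooses the previous ladder in a cyclic order. This may destroy the progress made there, but the process as a whole always advances.

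\subsection{The Network}

The network consists of $2N$ disjoint paths of equal length, called \emph{lines}, whose links have capacity $1$. A request lists several intervals on distinct lines, and a realization puts load $1$ on every link of one of them.

To express this by a \pr-graph, add a hub that is joined to every other node. Give the hub links and all nodes capacity $2N$, so that they impose no constraint. The source and the sink of the \pr-graph are mapped to the hub. For each listed interval the \pr-graph has a branch with two inner vertices, which are mapped to the ends of the interval. The middle edge of the branch is restricted to the interval, and the outer edges to the corresponding hub links.

\subsection{Ladders}

A \emph{ladder} with positive integer parameters $(P,w,\gamma,S)$ occupies one line. Let $\Gamma=2+\lceil P/w\rceil$. In stage $s=1,\dots,S$ the ladder has $w\Gamma$ link-disjoint intervals of length $\Gamma^{S-s}$, called \emph{blocks} and ordered from left to right. A line of length $w\Gamma^S$ suffices.

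The adversary \emph{commits} active requests to blocks. A block is \emph{finished} when $\gamma$ requests have been committed to it, and it then receives no more. A stage ends when $2w$ blocks are finished. Thus at least $P$ blocks are unfinished at all times.

At the end of a stage $s<S$, divide the finished blocks into the left $w$ and the right $w$. A committed request, from this stage or an earlier one, is \emph{useful} for a half if its block contains a block of that half. Keep the half with fewer useful requests, and let all committed requests that are not useful for it depart. Split each kept block into $\Gamma$ equal parts. These are the blocks of the next stage.

By construction, a block of stage $s$ lies inside exactly one finished block of each earlier stage, and all requests committed to those blocks are still active.

\begin{lemma}\label{lem:ladder}
If at most $3w\gamma$ requests are committed in each stage, then the ladder never holds more than $(6w+S)\gamma$ active committed requests.
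\end{lemma}
\begin{proof}
If a request is useful for both halves, then its block contains the $w$-th finished block. There are at most $S\gamma$ such requests. So if a stage begins with $R$ active committed requests, the next begins with at most $(R+3w\gamma+S\gamma)/2$. By induction, every stage begins with at most $(3w+S)\gamma$ of them.
\end{proof}

\paragraph{Parameters.}
Let $V=\lceil\delta N\ell/C\rceil$, and let $k\ge2$ be the least integer with $2^{k-4}V>C$. We use ladders $0,\dots,k$, with
\[
P_i=4^iV,\qquad \pi_i=2^{-i-2},\qquad S_i=\lfloor C/(\pi_i\gamma_i)\rfloor+1\qquad(0\le i\le k),
\]
where
\[
\gamma_0=\lceil C/\ell\rceil,\quad w_0=V,\qquad\text{and}\qquad
\gamma_i=P_{i-1},\quad w_i=\lceil\delta N/(8^iV)\rceil\quad(1\le i\le k).
\]
For $i\ge1$ we have $\pi_i\gamma_i=2^{i-4}V$. In particular, $S_k=1$.

\begin{lemma}\label{lem:params}
Lines of length $2^{O(\ell)}$ suffice for all the ladders, and
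\[
\sum_{i=0}^k(6w_i+S_i)\gamma_i+\sum_{i=1}^k\gamma_i\le N.
\]
\end{lemma}
\begin{proof}
The hypotheses of Theorem~\ref{thm:lower} give $N\ge\delta^{-2}$, hence $\ell\ge16$, and
\[
\sqrt N\le V\le2\delta N\ell/C\le2\delta N,\qquad C/V\le\delta\ell,\qquad C\ell\le\delta N .
\]
Either $k=2$ or $2^kV\le32C$. In both cases $2^k\le\ell$ and $4^kV\le32\delta N$. It follows that
\[
\sum_{i\ge1}\gamma_i\le11\delta N,\qquad
\gamma_0\le w_0\gamma_0\le 2VC/\ell\le4\delta N,\qquad
\sum_{i\ge1}w_i\gamma_i\le\frac{\delta N}4+\sum_{i\ge1}\gamma_i\le12\delta N .
\]
Also $\sum_{i\ge0}S_i\gamma_i\le\sum_{i\ge0}(2^{i+2}C+\gamma_i)\le8\ell C+15\delta N\le23\delta N$. So the sum in the lemma is at most $(6\cdot16+23+11)\delta N\le N$.

It remains to bound the lengths $w_i\Gamma_i^{S_i}$. We have $w_i\Gamma_i\le3w_i+P_i=O(N)$ and $N\le2^\ell$, so it suffices to show that $(S_i-1)\log\Gamma_i=O(\ell)$. For $i=0$ we have $\Gamma_0=3$ and $S_0-1\le4\ell$. For $i\ge1$, put $\rho=V^2/N\ge1$. Then
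\[
\Gamma_i\le3+\frac{32^i\rho}\delta,\qquad
S_i-1\le\frac{16C}{2^iV}\le\frac{32\delta N\ell}{2^iV^2}\le\frac{\ell}{2^i\rho}.
\]
Since $\log(3+32^i\rho/\delta)=O(2^i\rho)$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose that, for some algorithm, neither (a) nor (b) ever occurs on a feasible input with at most $N$ active requests.

\paragraph{State.}
The adversary keeps the $k+1$ ladders on distinct lines. Between rounds, each active request is either committed in a ladder or belongs to one of the \emph{pending} sets $Y_2,\dots,Y_k$. Put $Y_{k+1}=\emptyset$. For $1\le i\le k$, the \emph{target} $T_i$ is the $(|Y_{i+1}|+1)$-th unfinished block of ladder $i$.

Each active request also has a \emph{reference}, which is one of its listed intervals. The references form the offline solution. We maintain two invariants between rounds.
\begin{enumerate}
\item[(I1)] The references are link-disjoint. The references of committed requests lie on lines that no ladder occupies.
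\item[(I2)] For $2\le i\le k$ we have $|Y_i|<\gamma_i=P_{i-1}$. The references of $Y_i$ are the first $|Y_i|$ unfinished blocks of ladder $i-1$. Each request in $Y_i$ is served on $T_i$ with probability at least $\pi_i$.
\end{enumerate}
By (I2), the targets exist. Initially there are no requests, and all ladders are in stage $1$.

To \emph{restart} a ladder, let all its committed requests depart, and begin stage $1$ on a line that holds neither a ladder nor a reference. Such a line exists as long as at most $N$ requests are active, because $k+1<N$.

\paragraph{A round.}
The adversary issues $V$ requests. The $u$-th of them lists the $u$-th unfinished block of ladder $0$, which is its initial reference, and the targets $T_1,\dots,T_k$. After the algorithm has responded, let $q_{u,i}$ be the probability that the $u$-th request is served in ladder $i$. Since (b) does not occur, $\sum_{u,i}q_{u,i}\ge V/2$. Since $\sum_i\pi_i<1/2$, there is an index $i$ with
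\[
\sum_uq_{u,i}\ge\pi_iV .
\]
If $i\ne1$, the adversary keeps one new request with $q_{u,i}\ge\pi_i$ and lets the other new requests depart. If $i=1$, it keeps all $V$. It then proceeds as follows.
\begin{itemize}
\item \emph{Case $i=0$.} Change the reference of the kept request to $T_k$, and commit the request to its block in ladder $0$. Let all pending requests depart, and restart ladder $k$.
\item \emph{Case $i=1$.} Commit the $V=\gamma_1$ new requests to $T_1$. Let all pending requests depart, and restart ladder $0$.
\item \emph{Case $i\ge2$.} Change the reference of the kept request to $T_{i-1}$, and add the request to $Y_i$. Let the requests in $Y_2,\dots,Y_{i-1}$ depart. If now $|Y_i|=\gamma_i$, then commit all of $Y_i$ to $T_i$, let all other pending requests depart, and restart ladder $i-1$.
\end{itemize}

\paragraph{The input is legal.}
At the start of a round, no reference meets the line of ladder $0$ or any target. So the references stay link-disjoint throughout the round, and the input is feasible.

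Suppose that the round commits requests. Their references lie on the line of the ladder that is then restarted, and all pending sets become empty. Hence (I1) and (I2) hold. In any other round, $Y_i$ grows by one request, whose reference is the next unfinished block of ladder $i-1$. The targets $T_i,\dots,T_k$ do not change, and $Y_2,\dots,Y_{i-1}$ become empty. Acceptance is irrevocable, so the probability that an active request is served on a given interval never decreases. Hence the invariants hold in this case too.

Ladder $0$ has $3w_0$ blocks per stage, and every other ladder receives requests only on blocks that thereby become finished. So Lemma~\ref{lem:ladder} applies to all ladders. The new and pending requests number at most $\sum_{i\ge1}\gamma_i$. By Lemma~\ref{lem:params}, at most $N$ requests are ever active.

\paragraph{The rounds cannot continue forever.}
The requests committed to a finished block of ladder $i$ put expected load at least $\pi_i\gamma_i$ on each of its links. A finished block of stage $S_i$ would therefore have expected load at least $S_i\pi_i\gamma_i>C$. Since (a) does not occur, no block of stage $S_i$ is ever finished. Thus the adversary can always play another round. Also, since $S_k=1$, nothing is ever committed in ladder $k$.

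Let $n_i$ be the number of requests committed in ladder $i$ since its last restart, including those that have departed. Then $n_i\le3w_i\gamma_iS_i$. Consider the vector
\[
\bigl(n_{k-1},\,n_{k-2},\,\dots,\,n_0,\ |Y_k|,\,|Y_{k-1}|,\,\dots,\,|Y_2|\bigr).
\]
A round that commits requests in ladder $i$ increases $n_i$ and changes no earlier coordinate. Any other round increases some $|Y_i|$ and changes no earlier coordinate. So the vector increases lexicographically in every round. Its coordinates are bounded nonnegative integers, which is a contradiction. \qed

\end{document}
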